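# Stable message passing beyond the replica symmetry breaking transition in perceptron learning systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation for the binary perceptron with random $\pm1$ patterns becomes unstable at the Almeida–Thouless (AT) load, numerically $\alpha\simeq1.015$. We determine how far the same equations can still be solved. At zero margin the answer is Cover's load $\alpha=2$. For every $\alpha<2$, an explicit modification of approximate message passing produces, in the thermodynamic limit, bounded messages that satisfy the equations to any fixed accuracy. The convergence is geometric except at an AT load. Where no stable replica symmetric solution exists, the limit lies on a second branch with non-Gaussian local fields. For $\alpha>2$, bounded messages cannot reach arbitrarily small residual. We obtain the corresponding threshold at every margin, and at positive temperature the construction works at every load. Finally, for the zero-margin sum-product equations without Gaussian approximation, exact finite fixed points exist with high probability for $1<\alpha<2$ and do not exist for $\alpha>2$.

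## I. Introduction

The cavity method gives the statistical mechanics of learning an algorithmic side. Its self-consistency conditions, known as belief propagation (BP), can be iterated on a single set of patterns [1,2]. The standard test case is the binary perceptron, whose storage capacity is $\alpha\simeq0.833$ patterns per synapse [3,4]. It is natural to ask at which load message passing must stop working, and whether this load belongs to the equations or only to the way they are iterated.

Following Kabashima's method [5], Zhao, Qiu, Xie and Huang [6] showed that the instability condition of the BP iteration coincides with the AT condition [7] of the replica symmetric (RS) saddle point. The rigorous constructions of approximate fixed points for this model that we know of stop at the same condition. They use Bolthausen's iteration [8], a form of approximate message passing (AMP), and are an ingredient of the work on the capacity [9,10]. Further on, at $\alpha=4/\pi$, the RS saddle point itself ceases to exist [3,11].

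Here we show that neither load limits the solution of the BP equations. We add to AMP two terms that vanish at a fixed point, and prove that they can be tuned at every $\alpha<2$ so that the iteration converges (Theorem 1). The stability coefficient of the tuned iteration never exceeds one, and it can equal one only at an AT load. The value $2$, which is the capacity for continuous weights [12], cannot be improved by any algorithm with bounded messages (Theorem 2). For the exact sum-product equations, $2$ is the threshold for exact finite fixed points among loads $\alpha>1$, with no bound assumed on the messages (Theorem 3). These results concern the equations. We do not claim that the new solutions are Gibbs marginals, and above the storage capacity there is no zero-temperature Gibbs measure to describe.

Several earlier ideas are related. For the Sherrington–Kirkpatrick model, Plefka [13] observed that outside his stability region the susceptibility of the Thouless–Anderson–Palmer (TAP) equations differs from $1-q$, and he changed the equations accordingly. The same second root appears in the Bray–Moore determinant [14,15]. We keep the equations and build the changed susceptibility into the algorithm. Montanari [16] constructed approximate TAP solutions of that model at low temperature by a different, incremental algorithm, under an assumption on the Parisi measure. Double-loop and splitting methods for Bethe free energies [17,18] are general, but do not supply the threshold, field distribution or rate found here. Implicit scalar updates are familiar from generalized AMP [19], and our convergence argument follows Ref. [8]. The new steps are the existence of the tuning up to the sharp threshold and the inequality that makes it stable.

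## II. Binary perceptron

The patterns $\xi^\mu\in\{\pm1\}^N$, $\mu=1,\dots,P$, have independent uniform entries, and $P/N\to\alpha>0$. The labels are absorbed into the patterns. Put $A_{\mu i}=\xi^\mu_i/\sqrt N$. A vector $J\in\{\pm1\}^N$ is a solution at margin $\theta$ if $(AJ)_\mu>\theta$ for all $\mu$. Reference [6] treats $\theta=0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and "w.h.p." for probability tending to one. We use the standard fact that $\|A\|_{\rm op}\le C$ w.h.p. and in expectation.

Let $Z$ be a standard Gaussian with density $G$ and upper tail $H$, and let $R=G/H$. Define
$$
F_v(\omega)=\partial_\omega\ln H\Big(\frac{\theta-\omega}{\sqrt v}\Big),\qquad L_v=-\partial_\omega F_v .
$$
Recall that $R'(x)=R(x)(R(x)-x)=1-\operatorname{Var}(Z\mid Z>x)$, that $R'(x)\to1$ as $x\to\infty$, and that $R''$ is bounded. Hence
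$$
F_v>0,\quad 0<L_v<\frac1v,\quad F_v\cdot(\omega+vF_v-\theta)=vL_v,\quad 1-vL_v\ge\frac1{12(1+vF_v^2)} . \tag{1}
$$
For the last bound, the density of $Z$ given $Z>x$ is at most $\max(1,R(x))$, and a density bounded by $b$ has variance at least $1/(12b^2)$.

Our threshold is the Gardner-type capacity for weights in $[-1,1]$,
$$
\alpha_*(\theta)=\sup_M\frac{(\mathbb E ZM)^2}{\mathbb E(\theta-\|M\|_2Z)_+^2}. \tag{2}
$$
The supremum is over random variables $M$, jointly distributed with $Z$, with $|M|\le1$ and $\mathbb EZM>0$. Taking for $M$ a truncated small multiple of $Z$, and using Cauchy–Schwarz for the upper bound, gives $\alpha_*(0)=2$. The same choice gives $\alpha_*(\theta)=\infty$ for $\theta<0$.

## III. Mean-field message passing equations

Given messages $u=(u_{\mu\to i})$, set $h_i=\sum_\mu u_{\mu\to i}$ and
$$
m_{i\to\mu}=\tanh(h_i-u_{\mu\to i}),\quad w_{\mu\to i}=\sum_{j\ne i}A_{\mu j}m_{j\to\mu},\quad \sigma_{\mu\to i}=\frac1N\sum_{j\ne i}(1-m_{j\to\mu}^2).
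$$
The BP equations are $u=\mathcal B(u)$, where
$$
\mathcal B(u)_{\mu\to i}=\frac12\int_{-A_{\mu i}}^{A_{\mu i}}F_{\sigma_{\mu\to i}}(w_{\mu\to i}+s)\,ds . \tag{3}
$$
For $\theta=0$ this is Eq. (3) of Ref. [6]. A typical message is of order $N^{-1/2}$ and a typical local field $h_i$ is of order one. We control both with the norm
$$
\|u\|^2=\frac1N\sum_{\mu,i}u_{\mu\to i}^2+\frac1N\sum_i\Big(\sum_\mu u_{\mu\to i}\Big)^2 .
$$

For large $N$, Eq. (3) is closely approximated by the TAP equations (see Appendix B),
$$
\omega=Am-vn,\qquad h=A^{\mathsf T}n+d\,m,\qquad m=\tanh h,\qquad n=F_v(\omega), \tag{4}
$$
with $v=1-|m|^2/N$ and $d=N^{-1}\sum_\mu L_v(\omega_\mu)$. We solve them by the iteration
$$
\begin{aligned}
\omega^t&=Am^t-vn^{t-1}-\lambda(n^t-n^{t-1}),& n^t&=F_v(\omega^t),\\
h^{t+1}&=A^{\mathsf T}n^t+d\,m^t-\kappa(m^{t+1}-m^t),& m^{t+1}&=\tanh h^{t+1},
\end{aligned}\tag{5}
$$
started from $m^0=\sqrt q\,\mathbf 1$ and $n^{-1}=0$. Here $q,v,d,\kappa,\lambda$ are constants, chosen in the next section. The case $\kappa=\lambda=0$ is ordinary AMP. Each step costs two matrix–vector products and the solution of $N+P$ monotone scalar equations.

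## IV. A second branch of saddle points

Fix $\hat q>0$ and $\kappa\ge0$. On the synaptic side, define random variables by
$$
x=\sqrt{\hat q}\,Z,\qquad h+\kappa\tanh h=x,\qquad m=\tanh h=:f(x),\qquad D=1-m^2,
$$
and constants by
$$
q=\mathbb Em^2,\quad v=1-q,\quad \chi=\mathbb Ef'(x)=\mathbb E\frac D{1+\kappa D},\quad \lambda=v-\chi=\kappa\,\mathbb E\frac{D^2}{1+\kappa D}.
$$
On the pattern side, define
$$
y=\sqrt q\,Z,\qquad \omega+\lambda F_v(\omega)=y,\qquad n=F_v(\omega)=:g(y),\qquad L=L_v(\omega).
$$
Since $1-\lambda L\ge\chi/v>0$, the function $g$ is well defined and Lipschitz, with $g'=-L/(1-\lambda L)$. Finally, put
$$
a=\frac{\hat q}{\mathbb En^2},\qquad d=a\,\mathbb EL,\qquad \Gamma=a\,\mathbb E\frac{D^2}{1+\kappa D}\;\mathbb E\frac{L^2}{1-\lambda L}.
$$
These are continuous functions of $(\hat q,\kappa)$, and they satisfy
$$
\bar d:=-a\,\mathbb Eg'(y)=d+\lambda a\,\mathbb E\frac{L^2}{1-\lambda L}=d+\kappa\Gamma . \tag{6}
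$$

We call $(\hat q,\kappa)$ *admissible* at load $\alpha$ if
$$
a=\alpha,\qquad \Gamma\le1,\qquad \kappa(1-\Gamma)=0 . \tag{7}
$$
For $\kappa=0$, the condition $a=\alpha$ is the RS saddle point equation, and $\Gamma$ equals the instability coefficient of Ref. [6],
$$
\gamma=a\,\mathbb ED^2\,\mathbb EL^2 .
$$
Thus Eq. (7) describes the stable RS solutions together with a second branch, $\kappa>0$ and $\Gamma=1$. An *AT load* is a load at which an RS solution has $\gamma=1$. There are finitely many (Appendix A). At $\theta=0$ one finds numerically a single one, near $1.015$; no proof below uses this value.

**Proposition 1.** *For every $\theta\in\mathbb R$ and every $0<\alpha<\alpha_*(\theta)$, an admissible pair exists.*

The proof is in Appendix A. If the RS solution is unstable or absent, the pair must have $\kappa>0$. By Ref. [11], this includes $\theta=0$ and all $4/\pi\le\alpha<2$. The local field $h$ is then a nonlinear odd increasing function of $Z$, so it is not Gaussian.

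## V. Microscopic stability of the modified iteration

The coefficient that governs the iteration (5) is
$$
\rho=a\,\mathbb Ef'(x)^2\;\mathbb Eg'(y)^2 .
$$
The $\kappa$ term reduces the slope of $f$, while the $\lambda$ term increases the magnitude of the slope of $g$. The first effect always wins.

**Proposition 2.** *If $\kappa>0$, then $\rho<\Gamma$. Hence an admissible pair has $\rho\le1$, and $\rho<1$ unless $\alpha$ is an AT load. An admissible pair with $\kappa>0$ has $\gamma\ge1/\rho>1$.*

*Proof.* Let $\kappa>0$. Since $L<1/v$, we have $1/(1-\lambda L)<v/\chi$, and therefore
$$
\mathbb Eg'^2<\frac v\chi\,\mathbb E\frac{L^2}{1-\lambda L}.
$$
Now weight the law of $D$ by $D/v$, which gives a probability law. The function $D/(1+\kappa D)$ increases with $D$, and $1/(1+\kappa D)$ decreases. Their covariance under the weighted law is therefore nonpositive, which reads
$$
\mathbb Ef'^2=\mathbb E\frac{D^2}{(1+\kappa D)^2}\le\frac\chi v\,\mathbb E\frac{D^2}{1+\kappa D}.
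$$
Multiplying the two inequalities gives $\rho<\Gamma$. For $\kappa=0$ we have $\rho=\Gamma=\gamma$. The last claim follows from $\Gamma^2\le\gamma\rho$, which is Cauchy–Schwarz applied to each expectation in $\Gamma$. ∎

Solutions on the second branch therefore violate the stability criterion $\gamma<1$, although they satisfy $\rho<1$. Note that the proof uses $L<1/v$ but not $L>0$.

## VI. Time evolution of message distributions

From the iterates of Eq. (5), form the messages
$$
u^t_{\mu\to i}=A_{\mu i}n^t_\mu+\frac1P\big(h^t-A^{\mathsf T}n^t\big)_i . \tag{8}
$$
Their local fields are exactly $h^t$.

**Theorem 1.** *Let $\theta\in\mathbb R$ and $0<\alpha<\alpha_*(\theta)$, and run Eq. (5) with an admissible pair. There are a constant $C$ and numbers $\delta_t\to0$, with $\delta_t\le\rho^{(t-1)/2}$, such that for each fixed $t\ge1$, w.h.p.,*
$$
\|u^t\|\le2\sqrt{\hat q},\qquad \|\mathcal B(u^t)-u^t\|\le C\delta_t+o(1).
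$$
*The empirical law of $h^t$ converges to the law of $h$ in Sec. IV. Unless $\alpha$ is an AT load, any fixed accuracy $\varepsilon$ is thus reached in $O(\log(1/\varepsilon))$ steps as $N\to\infty$.*

*Proof.* Put $y^t=\omega^t+\lambda n^t$ and $x^t=h^{t+1}+\kappa m^{t+1}$. Equations (6) and (7) give $d+\kappa=\bar d$. Hence Eq. (5) becomes
$$
y^t=Am^t-(\mathbb Ef')\,n^{t-1},\quad n^t=g(y^t),\qquad x^t=A^{\mathsf T}n^t-\alpha(\mathbb Eg')\,m^t,\quad m^{t+1}=f(x^t).
$$
This is an AMP iteration with Lipschitz nonlinearities and the correct Onsager terms.

We use state evolution for matrices with independent entries [20, Theorem 2.21]. For fixed $t$, it states that the joint empirical laws of $(y^s)_{s\le t}$ and of $(x^s)_{s\le t}$ converge in quadratic Wasserstein distance to centered Gaussian vectors $(Y^s)$ and $(X^s)$. Their covariances are
$$
\mathbb EY^rY^s=\mathbb EM^rM^s,\qquad \mathbb EX^rX^s=\alpha\,\mathbb Eg(Y^r)g(Y^s),
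$$
where $M^0=\sqrt q$ and $M^{s+1}=f(X^s)$. The theorem requires these covariance matrices to be nonsingular. This holds by induction, because nonconstant continuous functions of distinct coordinates of a nondegenerate Gaussian vector are linearly independent, also together with the constant function. By Eq. (7), every $Y^s$ has variance $q$ and every $X^s$ has variance $\hat q$.

Let $r_t$ be the correlation of $Y^t$ and $Y^{t+1}$. Then $r_0=0$ and $r_{t+1}=T(r_t)$, with $T=T_f\circ T_g$. Here $T_g(r)=\mathbb Eg(Y)g(Y')/\mathbb Eg(Y)^2$ for Gaussians of variance $q$ and correlation $r$, and $T_f$ is defined in the same way at variance $\hat q$. By Hermite expansion, these maps are power series with nonnegative coefficients summing to one, and
$$
T'(1)=\frac{\hat q\,\mathbb Ef'^2}{q}\cdot\frac{q\,\alpha\,\mathbb Eg'^2}{\hat q}=\rho .
$$
Convexity gives $1-r_t\le\rho^t$. If $\rho=1$, we still have $r_t\uparrow1$: since $f$ is not affine and $g$ is not constant, $T$ is strictly convex, and so $T(r)>r$ on $[0,1)$.

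Set $\delta_t=\sqrt{1-r_{t-1}}$. Both $|m^t-m^{t-1}|$ and $|n^t-n^{t-1}|$ are then at most $(C\delta_t+o(1))\sqrt N$. Equation (5) gives
$$
\begin{aligned}
\omega^t-Am^t+vn^t&=\chi\,(n^t-n^{t-1}),\\
h^t-A^{\mathsf T}n^t-d\,m^t&=A^{\mathsf T}(n^{t-1}-n^t)+(d+\kappa)(m^{t-1}-m^t).
\end{aligned}\tag{9}
$$
The TAP residuals therefore obey the same bound. Appendix B transfers it to the messages (8). ∎

At positive temperature the threshold disappears. Let $U:\mathbb R\to[e^{-\beta},1]$ be measurable with $\mathbb E[ZU(Z)]\ne0$, and redefine $F_v(\omega)=\partial_\omega\ln\mathbb EU(\omega+\sqrt vZ)$. The Boltzmann weight of Ref. [6] is the case $U(s)=e^{-\beta}+(1-e^{-\beta})\mathbf 1_{s\ge0}$.

**Corollary.** *For every such $U$, Propositions 1 and 2 and Theorem 1 hold at every $\alpha>0$.*

The changes to the proof are given at the end of Appendix A.

## VII. Absence of solutions above the relaxed capacity

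**Theorem 2.** *Let $\theta\ge0$ and $\alpha>\alpha_*(\theta)$. For every $K$ there is an $\varepsilon>0$ such that, w.h.p., no $u$ satisfies both $\|u\|\le K$ and $\|\mathcal B(u)-u\|\le\varepsilon$.*

The range of loads in Theorem 1 is thus optimal, apart from the endpoint. The reason is the inequality $\omega+vF_v(\omega)>\theta$ contained in Eq. (1). It forces the magnetizations of an approximate fixed point to classify almost all patterns, which is impossible above $\alpha_*$. The proof is in Appendix C.

The threshold is not an artifact of the Gaussian approximation in Eq. (3), or of approximate solutions. Take $\theta=0$ and $N\ge3$. Let $k=1$ for odd $N$ and $k=2$ for even $N$, so that the constraints read $\xi^\mu\cdot J\ge k$. The exact sum-product equations are
$$
e^{2u_{\mu\to i}}=\frac{\Pr(\xi^\mu\cdot J\ge k\mid J_i=+1)}{\Pr(\xi^\mu\cdot J\ge k\mid J_i=-1)}, \tag{10}
$$
where the $J_j$ are independent with means $m_{j\to\mu}$. Let
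$$
\Omega=\{m\in(-1,1)^N:\ \xi^\mu\cdot m>k\ \text{ for all }\mu\}.
$$

**Theorem 3.** *(a) For any set of patterns that has no binary solution, Eq. (10) has a finite solution if and only if $\Omega\ne\emptyset$.*

*(b) For random patterns, Eq. (10) w.h.p. has a finite solution if $1<\alpha<2$, and has none if $\alpha>2$.*

The proof is in Appendix D.

## VIII. Conclusion

The equivalence of algorithmic instability and replica symmetry breaking found in Ref. [6] is a property of one iteration. The same equations can be solved by message passing up to $\alpha_*(\theta)$, geometrically fast away from the AT loads, and bounded messages cannot solve them beyond $\alpha_*(\theta)$.

The new solutions do not freeze as this threshold is approached. At $\theta=0$, Eq. (1) gives $\chi n>(-y)_+$, while $\chi\sqrt{\hat q}=\mathbb EZm$. Hence $(\mathbb EZm)^2\ge\alpha q/2$. As $\alpha\uparrow2$, this forces $m/\sqrt q\to Z$ in $L^2$, and since $|m|\le1$, the overlap $q$ tends to zero.

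We have not proved that the admissible pair is unique. Nor have we shown that the iteration (5) converges at fixed $N$, or that the Gaussian equations (3) have an exact solution near its output.

## Appendix A: Existence of admissible parameters

In this appendix $h,m,n$ are the scalar variables of Sec. IV. Equation (1) gives
$$
n\,(y+\chi n-\theta)=vL<1. \tag{A1}
$$

**Step 1: small and large $\hat q$.** Fix $K$. The estimates in this step are uniform in $\kappa\in[0,K]$, where $\chi\ge v/(1+K)$.

As $\hat q\to0$, we have $q\to0$. Since $\omega\le y$, we have $n\ge F_v(y)$, so $\mathbb En^2$ stays bounded below. Hence $a\to0$, and $\Gamma\le a/(v\chi)\to0$.

Now let $\hat q\ge1$. From $|x|/(1+K)\le|h|\le|x|$ we obtain
$$
q\ge c,\qquad v\ge\mathbb ED^2\ge c/\sqrt{\hat q}. \tag{A2}
$$
The event $y\le\theta$ has probability at least $c$. On it $\omega\le\theta$, so $L\ge c/v$. Equation (A1) gives $n\le(\theta-y)_+/\chi+\chi^{-1/2}$, so $\mathbb En^2\le C/v^2$. Together these bounds give $\Gamma\ge c\sqrt{\hat q}\to\infty$.

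In particular, the zeros of $\Gamma(\hat q,0)-1$ lie in a compact subinterval of $(0,\infty)$. This function is real analytic, because it is built from integrals of fixed functions of polynomial growth against Gaussian densities with analytic parameters. Hence there are finitely many AT loads.

**Step 2: the conditions $\Gamma=1$ and $a\le\alpha$ bound $\kappa$.** Assume both conditions and $\kappa>0$. Then $\bar d=d+\kappa$. Gaussian integration by parts gives
$$
\hat q\chi=\mathbb E[xm]=\mathbb E[hm]+\kappa q,\qquad a\,\mathbb E[Zn]=-\bar d\sqrt q .
$$
Averaging Eq. (A1) gives $-q\bar d+\chi\hat q-\theta a\,\mathbb En=vd$. Combining these identities,
$$
\mathbb E[hm]=d+\theta a\,\mathbb En. \tag{A3}
$$

Since $\alpha<\alpha_*$, we can choose $M$ in Eq. (2), with $s=\|M\|_2$, such that
$$
\Delta:=\mathbb EZM-\sqrt\alpha\,\|(\theta-sZ)_+\|_2>0 .
$$
Use $h=\sqrt{\hat q}Z-\kappa m$ and $\kappa\le\bar d$, and then $n>0$ and $a\|n\|_2\le\sqrt{\alpha\hat q}$:
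$$
\begin{aligned}
\mathbb E[hM]&\ge\sqrt{\hat q}\,\mathbb EZM-\bar d\sqrt q\,s\\
&=\sqrt{\hat q}\,\mathbb EZM-a\,\mathbb E[n(\theta-sZ)]+\theta a\,\mathbb En\ \ge\ \Delta\sqrt{\hat q}+\theta a\,\mathbb En .
\end{aligned}
$$
On the other hand, $hM\le|h|\le hm+1$. Equation (A3) therefore yields
$$
\Delta\sqrt{\hat q}\le1+d\le1+\alpha/v .
$$

If $|x|\le\kappa/2$, then $|h|\le1$. It follows that $1/v\le C(1+\sqrt{\hat q}/\kappa)$ with an absolute constant $C$. For $\kappa\ge2\alpha C/\Delta$, the last two inequalities bound both $\hat q$ and $1/v$ in terms of $\alpha$ and $\Delta$. The last bound in Eq. (1) then gives
$$
\kappa\le\bar d\le a\,\mathbb E\frac L{1-vL}\le12\Big(\frac\alpha v+\hat q\Big),
$$
which is bounded. So there is a $K$ such that $\Gamma=1$ and $a\le\alpha$ imply $\kappa<K$.

**Step 3: a fixed point argument.** Put
$$
p_1=\max(\Gamma-1,\ a-\alpha),\qquad p_2=(\Gamma-1)-(a-\alpha).
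$$
By Step 1, choose $\hat q_-<\hat q_+$ such that $p_1<0$ at $\hat q_-$ and $p_1>0$ at $\hat q_+$, for all $\kappa\in[0,K]$. Map $(\hat q,\kappa)$ to the projection of $(\hat q-p_1,\kappa+p_2)$ onto $[\hat q_-,\hat q_+]\times[0,K]$. Brouwer's theorem gives a fixed point, and at this point $p_1=0$.

If $\kappa=0$, then $p_2\le0$, so $a=\alpha$ and $\Gamma\le1$. If $\kappa>0$, then $p_2\ge0$, so $\Gamma=1$ and $a\le\alpha$. Step 2 then gives $\kappa<K$, whence $p_2=0$ and $a=\alpha$. In both cases the pair is admissible. ∎

**Proof of the Corollary.** The quantity $1-vL_v(\omega)$ is the variance of $Z$ under the weight $U(\omega+\sqrt vZ)$. Hence
$$
1-vL_v\ge c,\qquad |F_v|\le C/\sqrt v,\qquad |L_v|\le C/v .
$$
For $v$ bounded below, all derivatives of $F_v$ are bounded. Since $U$ is not almost everywhere constant, $F_v$ is not identically zero. Since its primitive is bounded, $F_v$ is not constant. The proofs of Proposition 2 and Theorem 1 therefore apply unchanged.

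In Step 1, $\mathbb En^2$ extends continuously to $\hat q=0$. There $n=F_1(-\lambda n)$, which is nonzero because $F_1(0)\ne0$. So $a,\Gamma\to0$ as before. For large $\hat q$, Eq. (A2) gives $a\ge c\hat qv\to\infty$, which suffices for Step 3.

In Step 2, $a\le\alpha$ gives $\hat q\le C\alpha/v$. Together with Eq. (A2), this bounds $\hat q$ and $1/v$. Since $1-\lambda L\ge\min(1,1-vL)\ge c$, we get $\kappa=\bar d-d\le C\alpha/v$. ∎

## Appendix B: From the TAP equations to the BP equations

For any messages $u$, put $m_i=\tanh h_i$, $v_N=1-|m|^2/N$ and $b_\mu^2=\sum_iu_{\mu\to i}^2$. Let $w_\mu$ and $\sigma_\mu$ be the sums defining $w_{\mu\to i}$ and $\sigma_{\mu\to i}$ with the term $j=i$ included. Taylor expansion of $\tanh$ gives
$$
|\sigma_\mu-v_N|\le\frac{b_\mu}{\sqrt N},\qquad
\Big|w_\mu-(Am)_\mu+\sum_iA_{\mu i}(1-m_i^2)u_{\mu\to i}\Big|\le\frac{b_\mu^2}{\sqrt N}. \tag{B1}
$$
For $\sigma\le1$ bounded away from zero, we have
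$$
|L_\sigma|+|\partial_wL_\sigma|\le C,\qquad |\partial_\sigma F_\sigma|+|\partial_\sigma L_\sigma|\le C(1+|w|). \tag{B2}
$$
If $\sigma_\mu$ is bounded below, expanding Eq. (3) about $(w_\mu,\sigma_\mu)$ therefore gives
$$
\mathcal B(u)_{\mu\to i}=A_{\mu i}\tilde n_\mu+\frac1N\tilde L_\mu m_{i\to\mu}+O\Big(\frac{1+|w_\mu|}{N^{3/2}}\Big), \tag{B3}
$$
where $\tilde n_\mu=F_{\sigma_\mu}(w_\mu)$ and $\tilde L_\mu=L_{\sigma_\mu}(w_\mu)$.

Now take $u=u^t$ and drop the index $t$. The second term in Eq. (8) has Euclidean norm $O(N^{-1/2})$ in each row $\mu$. Hence $b_\mu\le|n_\mu|+O(N^{-1/2})$, and $\|u\|^2\to\hat q+\mathbb Eh^2\le2\hat q$.

Convergence in quadratic Wasserstein distance implies $\max_\mu|n_\mu|=o(\sqrt N)$. By Eq. (B1), $\sigma_\mu\to v$ uniformly in $\mu$, and
$$
w_\mu=(Am)_\mu-vn_\mu+o(1)(1+|n_\mu|).
$$
With Eq. (9), this gives $|w-\omega|\le(C\delta_t+o(1))\sqrt N$. Put $\tilde d=N^{-1}\sum_\mu\tilde L_\mu$. Equation (B2) and state evolution now yield
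$$
|\tilde n-n|/\sqrt N+|\tilde d-d|\le C\delta_t+o(1).
$$

By Eq. (B3), the first sum in $\|\mathcal B(u)-u\|^2$ equals $|\tilde n-n|^2/N+o(1)$. For the second sum, use $|m_{i\to\mu}-m_i|\le|u_{\mu\to i}|$. This shows that the local fields of $\mathcal B(u)$ equal $A^{\mathsf T}\tilde n+\tilde d\,m$, up to a vector of norm $O(1)$. By Eq. (9), they differ from $h$ by at most $(C\delta_t+o(1))\sqrt N$. This completes the proof of Theorem 1. ∎

## Appendix C: Proof of Theorem 2

We first need a robust form of the capacity bound. The argument combines Gordon's inequality [21], applied to perceptrons by Stojnic [22], with Lindeberg replacement [23].

**Lemma.** *Let $\theta\ge0$, $\alpha>\alpha_*(\theta)$ and $s_0\in(0,1]$. There is a $\delta>0$ such that, w.h.p., every $m\in[-1,1]^N$ with $|m|\ge s_0\sqrt N$ has $(Am)_\mu<\theta$ for at least $\delta P$ indices $\mu$.*

*Proof.* For $s\in[s_0,1]$ and a large constant $b$, let
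$$
\mathcal S_s=\{m\in[-1,1]^N:|m|=s\sqrt N\},\qquad \mathcal T=\{n\in[0,b]^P:|n|=\sqrt N\},
$$
$$
\Phi_s=\min_{m\in\mathcal S_s}\max_{n\in\mathcal T}\ n\cdot(\theta\mathbf 1-Am).
$$
Suppose first that the patterns are Gaussian. Both sets lie on spheres, so Gordon's inequality gives, with standard Gaussian vectors $z$ and $z'$,
$$
\mathbb E\Phi_s\ge\mathbb E\max_{n\in\mathcal T}n\cdot(\theta\mathbf 1-sz)-\mathbb E\max_{m\in\mathcal S_s}z'\cdot m .
$$
In the first term, take $n$ proportional to a truncation of $(\theta\mathbf 1-sz)_+$. The lower limit of this term divided by $N$ is at least $\sqrt\alpha\,\|(\theta-sZ)_+\|_2$, up to an error that vanishes as $b\to\infty$, uniformly in $s$. In the second term, couple the empirical law of $z'$ optimally to $Z$. By Eq. (2), the upper limit of this term divided by $N$ is at most $\sqrt{\alpha_*}\,\|(\theta-sZ)_+\|_2$. For large $b$ we conclude that $\liminf\mathbb E\Phi_s/N\ge3c$, with $c>0$ independent of $s$.

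To pass to $\pm1$ patterns, replace both sets by $\eta\sqrt N$-nets of size $e^{C_\eta N}$. Then replace the min–max by
$$
-\frac1\beta\ln\sum_m\Big(\sum_ne^{\beta n\cdot(\theta\mathbf 1-Am)}\Big)^{-1}.
$$
These steps change the expectation by at most $C\eta N+C_\eta N/\beta$. The third derivative of the new function in any one entry of $A$ is at most $C\beta^2b^3$. Exchanging the $NP$ entries one at a time therefore changes its expectation by $O(\sqrt N)$. Letting $N\to\infty$, then $\beta\to\infty$, then $\eta\to0$ gives the same lower limit for $\pm1$ patterns.

Flipping one pattern entry changes $\Phi_s$ by at most $2b/\sqrt N$, so $\operatorname{Var}\Phi_s=O(N)$ by the Efron–Stein inequality. Thus $\Phi_s\ge2cN$ w.h.p., simultaneously on any fixed finite grid of values of $s$.

Take a fine grid containing $s_0$, and scale a given $m$ down to the nearest grid value. This shows that $\max_{n\in\mathcal T}n\cdot(\theta\mathbf 1-Am)\ge cN$ for every $m$ in the statement. If $V$ constraints are violated, this maximum is at most $b\sqrt V\,|\theta\mathbf 1-Am|\le Cb\sqrt{VN}$. The claim follows. ∎

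*Proof of Theorem 2.* Suppose that $\|u\|\le K$ and $\|\mathcal B(u)-u\|\le\varepsilon$. Since $|h|\le K\sqrt N$, the quantity $v_N$ is bounded below in terms of $K$.

Fix $\eta\in(0,1/2]$. By Markov's inequality there is a $B=B(K,\eta)$ such that all but $\eta P$ rows satisfy
$$
b_\mu\le B,\qquad |(Am)_\mu|\le B,\qquad \sum_i(\mathcal B(u)-u)_{\mu\to i}^2\le B^2\varepsilon^2 .
$$
In such a row, Eq. (B1) gives $\sigma_\mu=v_N+o(1)$ and $|w_\mu|\le2B+1$. Replacing $u$ by $\mathcal B(u)$ in the sum in Eq. (B1) changes it by at most $B\varepsilon$. Equation (B3) then gives
$$
(Am)_\mu\ge w_\mu+\sigma_\mu F_{\sigma_\mu}(w_\mu)-B\varepsilon-o(1)\ge\theta+c(K,\eta)-B\varepsilon-o(1),
$$
where $c(K,\eta)>0$ by Eq. (1) and compactness.

First take $\eta=1/2$ and $\varepsilon$ small. Half of the entries of $Am$ are then bounded below by a positive constant, so $|m|\ge s_0(K)\sqrt N$. Let $\delta$ be given by the Lemma for this $s_0$. Taking $\eta<\delta$ and decreasing $\varepsilon$ contradicts the Lemma. ∎

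## Appendix D: Fixed points of the exact sum-product equations

We use the correspondence between fixed points and interior stationary points of the Bethe entropy [24]. With hard constraints, the difficulty is to keep the maximum away from the boundary. Vontobel [25] analyzes a similar boundary question for permanents.

**Proof of (a).** Let $\mathcal C_\mu=\{J\in\{\pm1\}^N:\xi^\mu\cdot J\ge k\}$.

Given a finite solution of Eq. (10), consider the law on $\mathcal C_\mu$ proportional to $\exp\sum_i(h_i-u_{\mu\to i})J_i$. It has mean $\tanh h$, and it gives positive weight to $J=\xi^\mu$. Hence $\tanh h\in\Omega$. This direction does not use the absence of binary solutions.

Conversely, let $m^*\in\Omega$. By parity, the hyperplane $\xi^\mu\cdot m=k$ meets the edges of the cube only at their endpoints. Therefore
$$
\mathcal K_\mu:=\operatorname{conv}\mathcal C_\mu=\{m\in[-1,1]^N:\xi^\mu\cdot m\ge k\}.
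$$
Let $S_\mu(m)$ be the largest entropy of a law on $\mathcal C_\mu$ with mean $m$, and let $s(m_i)$ be the entropy of a spin with mean $m_i$. The Bethe entropy
$$
S(m)=\sum_\mu S_\mu(m)-(P-1)\sum_is(m_i)
$$
is upper semicontinuous on $\bigcap_\mu\mathcal K_\mu$. Let $m^0$ be a maximizer. We claim that $m^0\in\Omega$.

Suppose not. Let $I=\{i:|m^0_i|=1\}$. Since there is no binary solution, the number $\ell$ of coordinates outside $I$ is positive. Put $p_i=|m_i^*-m_i^0|/2$ for $i\in I$, and $p=\sum_{i\in I}p_i$. Call $\mu$ tight if $\xi^\mu\cdot m^0=k$. Put $\tau_\mu=(\xi^\mu\cdot m^*-k)/2$ for tight $\mu$, and $\tau_\mu=0$ otherwise. Since $m^0\notin\Omega$, we have $p+\sum_\mu\tau_\mu>0$.

For $m^\epsilon=m^0+\epsilon(m^*-m^0)$, we will show that
$$
S_\mu(m^\epsilon)\ge S_\mu(m^0)+(p+\tau_\mu)\,\epsilon\ln(1/\epsilon)-O(\epsilon). \tag{D1}
$$
Fix $\mu$ and let $e=\sum_{i\in I}\xi^\mu_im^0_i$. Then $e-\ell<\xi^\mu\cdot m^0<e+\ell$. By parity, $e+\ell\ge k+2$, and if $\mu$ is tight, also $e-\ell\le k-2$. We can therefore choose the coordinates outside $I$ to obtain the following points of $\mathcal C_\mu$:

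- For each $i\in I$, a point $J^{(i)}$ that differs from $m^0$ on $I$ exactly at $i$, with $\xi^\mu\cdot J^{(i)}=k$ if $\mu$ is tight.
- If $\mu$ is tight, a point $J^{(0)}$ that agrees with $m^0$ on $I$ and has $\xi^\mu\cdot J^{(0)}=k+2$.

These points are distinct, and they lie outside the smallest face $\mathcal F$ of $\mathcal K_\mu$ containing $m^0$. The vector
$$
z=m^*-m^0-\sum_{i\in I}p_i(J^{(i)}-m^0)-\tau_\mu(J^{(0)}-m^0)
$$
vanishes on $I$, and it is orthogonal to $\xi^\mu$ if $\mu$ is tight. So $z$ is parallel to $\mathcal F$, and it is the first moment of a signed measure $\zeta$ of total mass zero on the vertices of $\mathcal F$.

The maximum entropy law $\pi$ with mean $m^0$ gives positive weight to every vertex of $\mathcal F$, because $m^0$ lies in the relative interior of $\mathcal F$. For small $\epsilon$, the measure
$$
(1-\epsilon p-\epsilon\tau_\mu)\,\pi+\epsilon\Big(\zeta+\sum_{i\in I}p_i\delta_{J^{(i)}}+\tau_\mu\delta_{J^{(0)}}\Big)
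$$
is thus a probability law on $\mathcal C_\mu$ with mean $m^\epsilon$. Its new atoms contribute $(p+\tau_\mu)\epsilon\ln(1/\epsilon)+O(\epsilon)$ to the entropy, and the contribution of the old atoms changes by $O(\epsilon)$. This proves Eq. (D1).

The sum $\sum_is(m_i)$ increases by $p\,\epsilon\ln(1/\epsilon)+O(\epsilon)$. Consequently
$$
S(m^\epsilon)-S(m^0)\ge\Big(p+\sum_\mu\tau_\mu\Big)\epsilon\ln(1/\epsilon)-O(\epsilon)>0
$$
for small $\epsilon$, a contradiction. Hence $m^0\in\Omega$.

At this interior point, the maximizing law on $\mathcal C_\mu$ is proportional to $e^{c^\mu\cdot J}$ with finite $c^\mu$, and $\nabla S_\mu=-c^\mu$. Put $h=\tanh^{-1}m^0$. Stationarity reads $\sum_\mu c^\mu=(P-1)h$. The messages $u_{\mu\to i}=h_i-c^\mu_i$ then have local fields $h$. The condition that $J_i$ has mean $\tanh h_i$ under the $\mu$-th law is exactly Eq. (10). ∎

**Proof of (b).** Let $\alpha>2$. Any $P$ hyperplanes through the origin cut $\mathbb R^N$ into at most $2\sum_{j<N}\binom{P-1}j$ open regions [12]. By the symmetry $\xi^\mu\to-\xi^\mu$, the probability that $\Omega\ne\emptyset$ is at most $2^{-P}$ times this number, which tends to zero.

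Let $1<\alpha<2$. The expected number of binary solutions is at most $2^{N-P}\to0$. It remains to show that $\Omega\ne\emptyset$ w.h.p. We do this by repairing the output of Eq. (5); a rounding step with a similar role is used in Ref. [26].

By Eq. (2), there is a $\theta'>0$ with $\alpha<\alpha_*(\theta')$. Run Eq. (5) at margin $\theta'$. By Eqs. (1) and (9), for any $\varepsilon>0$ we obtain w.h.p. a vector $m\in[-1,1]^N$ with $|(\theta'\mathbf 1-Am)_+|\le\varepsilon\sqrt N$.

We claim that some $z$ with $|z|\le\theta'\sqrt N/8$ satisfies $A(m+z)\ge(\theta'/2)\mathbf 1$. If not, convex separation gives a nonzero vector $n\ge0$ with
$$
\frac{\theta'}2\sum_\mu n_\mu+\frac{\theta'\sqrt N}8|A^{\mathsf T}n|<n\cdot(\theta'\mathbf 1-Am)\le\varepsilon\sqrt N\,|n|. \tag{D2}
$$
The restricted isometry property [27] states that, for some $c=c(\alpha)>0$, w.h.p. every $n'$ with at most $j=\lfloor cN\rfloor$ nonzero entries satisfies $|n'|/2\le|A^{\mathsf T}n'|\le2|n'|$. Split $n$ into blocks of $j$ entries, in order of decreasing size. The norms of all blocks after the first sum to at most $j^{-1/2}\sum_\mu n_\mu$. Therefore
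$$
|n|\le2|A^{\mathsf T}n|+5j^{-1/2}\sum_\mu n_\mu .
$$
For small $\varepsilon$ this contradicts Eq. (D2), which proves the claim.

Finally, put $m'=5(m+z)/(\theta'\sqrt N)$. For large $N$, all its entries lie in $(-1,1)$, and $\xi^\mu\cdot m'\ge5/2>k$ for all $\mu$. Thus $m'\in\Omega$. ∎
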